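\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Final Size of a Networked SIR Epidemic and the Capacity of an Undirected Opinion Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the opinion network affects the final size of a networked SIR epidemic in which concern follows cumulative infections and slows the spread. For undirected opinion networks, and responses of comparable strength across communities, we bound the final size from above and below by electrical capacities in the opinion network. If some communities (hot spots) sustain transmission on their own and the others are uniformly subcritical, the final size is within constant factors of the capacity of the hot spots, up to a term proportional to the initial infections. The constants do not depend on the number of communities, the opinion network, the initial opinions, or the overall strength of the response. For nearly identical, weakly coupled hot spots near the epidemic threshold, the ratio of the two constants tends to two, which is optimal. For symmetric contact networks of polynomial growth with added global mixing, the bounds match up to constants and a margin in the reproduction number. We show that the sharp upper bound characterizes undirected opinion networks, and that on directed cycles the upper bound fails by an unbounded factor. Finally, for hot spots with a sufficiently strong response, a local feedback on the opinions is within a constant factor of the best campaign, when the cost counts infections and sustained effort.
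\end{abstract}

\section{Introduction}

Communities judge the danger of an epidemic from their own experience and from the views of other communities. Their judgment changes their behavior, and so changes the epidemic. Which property of the network that carries these views decides how many people are infected?

The networked SIR model without opinions is analyzed in \cite{mei,alutto1}, and with instantaneous behavioral feedback in \cite{alutto2}. She, Leung, Sundaram, and Par\'e \cite{she} couple it with opinions that are driven by cumulative infections and averaged over a second network. They relate the peak infection time to an effective reproduction number, and they express the final opinions through the final infection levels. These levels are left undetermined, since the equilibria form a continuum and the classical final size equation no longer applies. Their paper closes with two problems: to understand the role of the structure of the opinion network, and to control the epidemic through the opinions.

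Several works address the first problem in related models. Funk et al.\ \cite{funk} show that awareness which spreads by contagion can reduce an outbreak. Ventura et al.\ \cite{ventura} compare distancing based on local and on global information in metapopulation models. Closest to our question, Eksin, Ndeffo-Mbah, and Weitz \cite{eksin} let contacts depend on a weighted sum of local and neighboring cumulative cases, and bound the outbreak sizes for two localities with low mobility. We know of no earlier two-sided estimate of the final size that captures its dependence on an arbitrary undirected opinion network.

We show that the relevant property is a \emph{capacity}, that is, an effective conductance. Infections produce concern, and opinion links conduct it away from the places where it is needed. The capacity of a set of communities is the least number of infections that keeps the whole set protected. The main finding is that, under the conditions below, the uncontrolled epidemic uses only a constant multiple of this number, whatever the order in which the communities are hit. Our contributions are as follows.
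\begin{enumerate}
\item For any contact network and any undirected opinion network, we bound the final size from both sides by capacities of sets whose protection limits the spread (Theorem~\ref{thm:general}). For symmetric spatial contact networks with global mixing, the bounds match up to constants and a margin in the reproduction number. With the same margin, adding opinion links can then reduce the epidemic by at most a constant factor (Corollaries~\ref{cor:spatial} and~\ref{cor:links}).
\item For self-sustaining hot spots in a subcritical background, one explicit capacity gives both bounds (Theorem~\ref{thm:hot}). Adding opinion links can multiply the epidemic by a factor proportional to the strength of the response. For nearly identical, weakly coupled hot spots near threshold and small seeds, the bounds differ by a factor that tends to two.
\item The factor two is optimal, and the sharp upper bound holds for all response strengths if and only if the opinion network is undirected (Theorem~\ref{thm:sharp}).
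\item For hot spots with a sufficiently strong response, a feedback that uses no knowledge of either network is optimal up to a constant factor, for a cost made of infections and sustained effort (Theorem~\ref{thm:control}).
\end{enumerate}
The properties of capacity that we use are classical \cite{lyons}. Our key estimate, Lemma~\ref{lem:key}, uses the path independence of a symmetric interaction, as in potential games \cite{monderer}. Its factor two is analogous to the one in the capacity estimate for hitting probabilities of Benjamini, Pemantle, and Peres \cite{bpp}.

Section II gives the model and the problem. Section III contains the results and their proofs. Section IV works out two examples, and Section V concludes.

\subsection*{Notation}
Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. We write $|v|$ for the $\ell^1$ norm of a vector, $|H|$ for the size of a set, $\|A\|_1$ for the largest absolute column sum of a matrix, and $\rho(A)$ for its spectral radius. Inequalities between vectors or matrices are entrywise, and $\gg$ means that all entries are strictly larger. The positive semidefinite order is $\succeq$. Subvectors and submatrices are written $v_H$ and $A_{UH}$. For $H\subseteq[n]$, the letter $U$ always denotes $[n]\setminus H$.

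\section{Modeling and Problem Formulation}

Consider $n$ communities of equal size. Community $i$ has susceptible proportion $s_i$, infected proportion $x_i$, infection level $z_i=1-s_i$, and opinion $o_i\in[0,1]$, which measures its concern. The opinion network has weights $\bar a_{ij}\ge0$ and Laplacian $\bar L$, where $[\bar Lo]_i=\sum_j\bar a_{ij}(o_i-o_j)$. The model of \cite{she} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot s&=-\tilde S B(o)x,\\
\dot x&=\tilde S B(o)x-G(o)x,\\
\dot o&=z-Qo,\qquad Q=I+\bar L,\label{eq:op}
\end{align}
\end{subequations}
where $\tilde S=\diag(s)$, $[B(o)]_{ij}=\beta_{ij}(o_i)$, and $G(o)=\diag(\gamma_i(o_i))$. We take $\zero\le x(0)\le z(0)\le\one$ and $o(0)\in[0,1]^n$. The dynamics preserve these inequalities, and $z$ is nondecreasing. Unlike \cite{she}, we allow transmission within a community, $\beta_{ii}>0$, and rates that are not affine.

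\begin{assumption}\label{A1}
The functions $\beta_{ij}\ge0$ are Lipschitz and nonincreasing, and the functions $\gamma_i>0$ are Lipschitz and nondecreasing. There are $\kappa>0$ and $\Lambda\ge1$ such that, for all $i,j$ and $o\in[0,1]$,
\begin{equation}\label{eq:resp}
(1-\Lambda\kappa o)\frac{\beta_{ij}(0)}{\gamma_i(0)}\le\frac{\beta_{ij}(o)}{\gamma_i(o)}\le\frac{1}{1+\kappa o}\,\frac{\beta_{ij}(0)}{\gamma_i(0)}.
\end{equation}
Further, $x(t)\gg\zero$ for $t>0$.
\end{assumption}

The \emph{gain} $\kappa$ measures the strength of the response, and $\Lambda$ measures its heterogeneity. The rates in \cite{she} are
\begin{equation}\label{eq:affine}
\beta_{ij}(o)=\beta_{ij}-(\beta_{ij}-\beta_{\min})o,\qquad \gamma_i(o)=\gamma_{\min}+(\gamma_i-\gamma_{\min})o,
\end{equation}
on the edges of a strongly connected contact network. Put $\theta=1-\beta_{\min}/\beta_{ij}$ and $k=\gamma_i/\gamma_{\min}-1$. Since
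\[
1-(\theta+k)o\le\frac{1-\theta o}{1+ko}\le\frac1{1+(\theta+k)o},
\]
these rates satisfy \eqref{eq:resp} whenever $\theta+k\in[\kappa,\Lambda\kappa]$ on every edge. The condition $x(t)\gg\zero$ holds for them if $s(0)\gg\zero$ and $x(0)\ne\zero$. It holds for any rates if $x(0)\gg\zero$.

\begin{assumption}\label{A2}
The opinion network is undirected: $\bar a_{ij}=\bar a_{ji}$ for all $i,j$.
\end{assumption}

The opinion network need not be connected, and its weights and degrees are unrestricted. The contact network may be directed. Define the next-generation matrix $K=B(0)G(0)^{-1}$, and fix $R>1$ and $b>0$ with
\[
\|K\|_1\le R,\qquad \|B(0)\|_1\le b .
\]
Thus $R$ bounds the number of secondary cases per case, and $b$ bounds the speed of transmission in the time unit of the opinions. The effective reproduction number of \cite{she} is $R_o(t)=\rho(G(o)^{-1}\tilde SB(o))$. The initial and final sizes are
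\[
Z_0=|z(0)|,\qquad Z=|z(\infty)|.
\]
Our goals are to:
\begin{enumerate}
\item determine $Z$ up to factors that do not depend on $n$, $\bar L$, $\kappa$, or $o(0)$;
\item find how accurate such an estimate can be, and whether it needs Assumption~\ref{A2};
\item use the estimate to design a control that acts on the opinions.
\end{enumerate}
Uniformity in $\kappa$ is essential in the first goal, because the effect of the opinion network turns out to be a factor of order up to $1+\kappa$.

\section{Main Results}

Assumptions~\ref{A1} and~\ref{A2} are in force except in Section~\ref{sec:sharp}. We first introduce the capacity and describe the state at which the epidemic stops. We then bound the final size, show that the bounds are sharp, and turn to control.

\subsection{Capacity}

The matrix $-Q$ is Metzler and $Q\one=\one$, so $e^{-Qt}\ge0$ and $e^{-Qt}\one=e^{-t}\one$. Define
\[
W=Q^{-1}=\int_0^\infty e^{-Qt}\,dt,\qquad M=I+\kappa W .
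\]
Both matrices are nonnegative, and $W\one=\one$. By Assumption~\ref{A2} they are symmetric and positive definite. At an equilibrium $o=Wz$, so $[Mz]_i=z_i+\kappa o_i$ adds the protection that community $i$ gets from immunity and from concern.

\begin{definition}[Capacity]
The capacity of $H\subseteq[n]$ is $C(H)=\one^\top(M_{HH})^{-1}\one$, with $C(\emptyset)=0$.
\end{definition}

\begin{lemma}\label{lem:cap}
Let $H\ne\emptyset$, and define $\mu$ by $\mu_H=(M_{HH})^{-1}\one$ and $\mu_U=\zero$.
\begin{enumerate}
\item We have $\mu\ge\zero$, $M\mu\le\one$, and $|\mu|=C(H)$.
\item If $m\ge\zero$ and $[Mm]_i\ge a$ for all $i\in H$, then $|m|\ge aC(H)$.
\item If $m\ge\zero$ is supported on $H$, then $m^\top Mm\ge|m|^2/C(H)$.
\item The capacity is nondecreasing in every weight $\bar a_{ij}$, and
\begin{equation}\label{eq:dirichlet}
C(H)=\min_{f\in\mathbb R^n}\Big\{\sum_{i\in H}(1-f_i)^2+\frac1\kappa\sum_i f_i^2+\frac1\kappa\sum_{i<j}\bar a_{ij}(f_i-f_j)^2\Big\}.
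\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) The matrix $M^{-1}=I-\kappa(Q+\kappa I)^{-1}$ has nonpositive off-diagonal entries and row sums $1/(1+\kappa)$. Let $h=M\mu$, which equals $1$ on $H$. At any index $i$ where $h$ is largest, $\mu_i=[M^{-1}h]_i\ge h_i/(1+\kappa)>0$. Such an index lies in $H$, so $h\le\one$. Hence $h$ is largest at every $i\in H$, and $\mu_H\gg\zero$. Then $|\mu|=\one^\top\mu=C(H)$.

2) We have $|m|\ge h^\top m=\mu^\top Mm\ge a|\mu|$.

3) By the Cauchy--Schwarz inequality, $|m|^2=(m^\top M\mu)^2\le(m^\top Mm)\,C(H)$.

4) The function in \eqref{eq:dirichlet} is convex. Its gradient vanishes at $f=\kappa W\mu=h-\mu$, where its value is $\mu^\top M\mu=C(H)$. Monotonicity follows from the formula.
\end{proof}

By \eqref{eq:dirichlet}, $C(H)$ is an effective conductance. Join a source to each node of $H$ with conductance $1$, join every node to the ground with conductance $1/\kappa$, and give the opinion links conductances $\bar a_{ij}/\kappa$. Setting the weights to zero, and testing with constant $f$, gives
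\begin{equation}\label{eq:range}
\frac{|H|}{1+\kappa}\le C(H)\le\frac{|H|}{1+\kappa|H|/n}.
\end{equation}

\subsection{Equilibrium and Peak Infection Time}

We separate the concern produced by the epidemic from the initial opinions. By \eqref{eq:op},
\begin{equation}\label{eq:v}
o(t)=e^{-Qt}o(0)+v(t),\qquad v(t)=\int_0^te^{-Q\sigma}z(t-\sigma)\,d\sigma .
\end{equation}
Since $z$ is nonnegative and nondecreasing, $v$ is nondecreasing, $v\le o$, and $v(t)\le Wz(t)$. We call
\[
q(t)=z(t)+\kappa v(t)
\]
the \emph{protection level}. It is nondecreasing and satisfies $q\le Mz$.

\begin{lemma}\label{lem:stop}
We have $x(t)\to\zero$, $o(t)\to Wz(\infty)$, and $R_o(\infty)\le1$. Suppose that $t=\infty$, or that $o(0)=\zero$ and $R_o(t)\le1$. Then
\begin{equation}\label{eq:stop}
\rho\Big(\diag\big((1-\Lambda[Mz(t)]_i)_+\big)K\Big)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The vector $z$ is monotone and bounded, so it converges. Since $\dot z-\dot x=G(o)x\ge G(0)x$, the vector $x$ is integrable. Its derivative is bounded, so $x\to\zero$. The limit of $o$ follows from \eqref{eq:v}.

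Write $\tilde S_e,B_e,G_e$ for the limiting matrices, and suppose that $R_o(\infty)>1$. Choose $a\in(0,1)$ with $a^2R_o(\infty)>1$, and a nonzero left Perron vector $p\ge\zero$ of $G_e^{-1}\tilde S_eB_e$. For large $t$ we have $\tilde SB(o)\ge a\tilde S_eB_e$ and $G(o)\le G_e/a$. Hence
\[
\frac{d}{dt}\,p^\top G_e^{-1}x\ge\big(aR_o(\infty)-1/a\big)p^\top x\ge0 .
\]
This is impossible, because $x\gg\zero$ and $x\to\zero$.

In both cases of the last claim, $R_o(t)\le1$ and $o(t)\le Wz(t)$. By \eqref{eq:resp},
\[
G(o)^{-1}\tilde SB(o)\ge\diag\big((1-\Lambda(z_i+\kappa o_i))_+\big)\,G(0)^{-1}KG(0).
\]
The spectral radius is monotone on nonnegative matrices and invariant under similarity, which gives \eqref{eq:stop}.
\end{proof}

At a peak infection time $t_p$ in the sense of \cite{she}, $R_o(t_p)=1$ \cite[Theorem~1]{she}. The lower bounds in Theorems~\ref{thm:general} and~\ref{thm:hot} use only \eqref{eq:stop}. Therefore, when $o(0)=\zero$, they also hold for the number $|z(t_p)|$ of infections up to the peak.

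\subsection{Final Size}

An upper bound must rule out that many infections occur in communities that are not yet protected. We first account for the effect of concern on recovery, by discounting each infection according to the concern at the time it occurs. Define
\[
\eta_i=\frac{\gamma_i(0)}{\gamma_i(v_i)},\qquad y_i(t)=x_i(0)+\int_0^t\eta_i\dot z_i\,d\sigma,\qquad Y(t)=G(0)\int_0^tx\,d\sigma ,
\]
and let $\bar y=y(\infty)$. Since $\eta_i\le1$, we have $y\le z$.

\begin{lemma}\label{lem:balance}
We have $Y(t)\le y(t)$ and
\begin{align}
z(\infty)&\le z(0)+K\bar y,\label{eq:zb}\\
x(t)&\le x(0)+(K-I)Y(t),\label{eq:xb}\\
\bar y_i+\int_0^\infty q_i\dot y_i\,dt&\le x_i(0)+[K\bar y]_i,\qquad i\in[n].\label{eq:bal}
\end{align}
\end{lemma}

\begin{proof}
The function $\eta_i$ is Lipschitz and nonincreasing, $\eta_i(0)=1$, and $\eta_i\gamma_i(o_i)\ge\gamma_i(0)$. Thus, almost everywhere,
\[
\frac d{dt}(\eta_ix_i)\le\eta_i\dot x_i\le\dot y_i-\dot Y_i .
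\]
Integration gives $Y\le y$. Next, $\dot z\le B(0)x=K\dot Y$ and $\dot x\le\dot z-\dot Y$, which give \eqref{eq:zb} and \eqref{eq:xb}. Finally, $\beta_{ij}(o_i)\le\beta_{ij}(v_i)$ and \eqref{eq:resp} give
\begin{equation}\label{eq:ydot}
\dot y_i\le\frac{1-z_i}{1+\kappa v_i}[K\dot Y]_i\le\frac{[K\dot Y]_i}{1+q_i}.
\end{equation}
Multiplying by $1+q_i$ and integrating proves \eqref{eq:bal}.
\end{proof}

The next lemma is the key step. It bounds from below the protection that is present at the moments of infection, for any order in which the communities are hit. The parameter $\tau$ accounts for the lag of the opinions. Let $P=\sum_j\sup_tx_j(t)$, and note that $P\le Z$.

\begin{lemma}\label{lem:key}
For all $H\subseteq[n]$, $\ell>0$, and $\tau>0$,
\begin{equation}\label{eq:key}
\sum_{i\in H}\int_0^\infty\min\{q_i,\ell\}\,\dot y_i\,dt\ \ge\ \ell\big(|\bar y_H|-Z_0\big)-\frac{\ell^2}{2}\Big(1+\frac1\tau\Big)C(H)-\ell\tau bP .
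\end{equation}
\end{lemma}

\begin{proof}
We may assume $H\ne\emptyset$. Let $\phi_i=(\ell-q_i)_+$, so that $\min\{q_i,\ell\}=\ell-\phi_i$. We need an upper bound on $\sum_{i\in H}\int\phi_i\dot y_i\,dt$. Define
\[
M_\tau=I+\kappa\int_0^\tau e^{-Q\sigma}d\sigma=I+\kappa W(I-e^{-Q\tau}).
\]
This matrix is symmetric and nonnegative. The eigenvalues of $Q$ are at least $1$, and $1-e^{-\tau}\ge\tau/(1+\tau)$, so $M_\tau\succeq\frac{\tau}{1+\tau}M$. By \eqref{eq:v} and the monotonicity of $z$,
\[
q(t+\tau)\ge M_\tau z(t).
\]
For $i\in H$, let $m_i(t)$ be the integral of $\dot y_i$ over $\{\sigma\in[0,t]:q_i(\sigma+\tau)<\ell\}$, and let $m_U=\zero$. Then $\zero\le m\le z$, so $q(t+\tau)\ge M_\tau m(t)$. With $\bar m=m(\infty)$, we obtain
\begin{align*}
\sum_{i\in H}\int_0^\infty\phi_i(t+\tau)\dot y_i(t)\,dt
&=\int_0^\infty\big(\ell\one-q(t+\tau)\big)^\top\dot m\,dt\\
&\le\int_0^\infty(\ell\one-M_\tau m)^\top\dot m\,dt
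=\ell|\bar m|-\tfrac12\bar m^\top M_\tau\bar m\\
&\le\ell|\bar m|-\frac{\tau}{1+\tau}\,\frac{|\bar m|^2}{2C(H)}
\le\frac{\ell^2}2\Big(1+\frac1\tau\Big)C(H).
\end{align*}
The equality in the second line uses the symmetry of $M_\tau$. The last line uses Lemma~\ref{lem:cap}.3 and then maximizes over $|\bar m|$.

It remains to remove the shift. Each $\phi_i$ is nonincreasing with values in $[0,\ell]$. So $\phi_i(t)-\phi_i(t+\tau)$ is nonnegative and has integral at most $\ell\tau$. Since $\dot y\le B(0)x$,
\[
\sum_{i\in H}\int_0^\infty\big(\phi_i(t)-\phi_i(t+\tau)\big)\dot y_i(t)\,dt\le\ell\tau\sum_i\sup_t\dot y_i(t)\le\ell\tau bP .
\]
The two bounds and $\sum_{i\in H}\int\dot y_i\,dt\ge|\bar y_H|-Z_0$ give \eqref{eq:key}.
\end{proof}

We use two measures of how well protecting a set $H$ limits the spread. One is the reproduction number $\rho(K_{UU})$ of the remaining communities. The other is
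\[
\chi(H)=\Big\|\sum_{k\ge0}(K_{UU})^k\Big\|_1 ,
\]
the largest mean size of a chain of infections that starts from one case and stays in $U$. It is finite exactly when $\rho(K_{UU})<1$. If $U=\emptyset$, we set $\rho(K_{UU})=0$ and $\chi(H)=1$. Define
\[
C_*(r)=\min\{C(H):\rho(K_{UU})\le r\}.
\]

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{A1} and~\ref{A2}, the following hold for every contact network and all initial opinions.
\begin{enumerate}
\item For every $r>1$, $\;Z\ge\Lambda^{-1}(1-1/r)\,C_*(r)$.
\item For every $H$ with $\rho(K_{UU})<1$, and with $A=2R^2\chi(H)$,
\[
Z\le4A^2R(1+4Ab)\,C(H)+4AZ_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $H=\{i:\Lambda[Mz(\infty)]_i>1-1/r\}$. On $U$, the diagonal factor in \eqref{eq:stop} is at least $1/r$, so $\rho(K_{UU})\le r$. Lemma~\ref{lem:cap}.2 gives $Z\ge\Lambda^{-1}(1-1/r)C(H)$.

2) By \eqref{eq:bal}, $(I-K_{UU})\bar y_U\le x_U(0)+K_{UH}\bar y_H$. Since $(I-K_{UU})^{-1}\ge0$, we get $|\bar y_U|\le\chi(H)(Z_0+R|\bar y_H|)$. Then \eqref{eq:zb} gives
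\begin{equation}\label{eq:reduce}
Z\le Z_0+R|\bar y_H|+R|\bar y_U|\le A\big(Z_0+|\bar y_H|\big).
\end{equation}
Summing \eqref{eq:bal} over $H$ and using $\bar y\ge x(0)$ shows that the left side of \eqref{eq:key} is at most $R|\bar y|\le RZ$. With $P\le Z$, Lemma~\ref{lem:key} yields
\[
|\bar y_H|\le Z_0+\Big(\frac R\ell+\tau b\Big)Z+\frac\ell2\Big(1+\frac1\tau\Big)C(H).
\]
Take $\ell=4AR$ and $\tau=1/(4Ab)$, and substitute into \eqref{eq:reduce}. The result is $Z\le2AZ_0+Z/2+2A^2R(1+4Ab)C(H)$, which proves the claim.
\end{proof}

In general $\rho(K_{UU})$ does not control $\chi(H)$. For example, if $K$ has unit entries on a binary tree directed away from its root, then $\rho(K)=0$ and $\chi(\emptyset)=n$. It does so on the following class, which includes lattices, well-mixed populations, and their superpositions.

\begin{definition}
The contact network is \emph{$(D,d)$-spatial} if $K=K'+K''$, where $K'$ and $K''$ are symmetric and nonnegative, all entries of $K''$ are at most $D/n$, and every ball of radius $k\ge0$ in the graph of $K'$ has at most $D(k+1)^d$ nodes.
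\end{definition}

\begin{corollary}\label{cor:spatial}
Let the contact network be $(D,d)$-spatial and $\delta\in(0,1)$. There is a constant $c_1$, depending only on $\delta,R,b,D,d$, such that
\[
\frac{\delta}{(1+\delta)\Lambda}\,C_*(1+\delta)\le Z\le c_1\big(C_*(1-\delta)+Z_0\big).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:general}, it suffices to bound $\chi(H)$ when $\rho(K_{UU})\le1-\delta$. Restrict all matrices to $U$. The spectral norms of $K$ and $K'$ are then at most $1-\delta$. A column of $(K')^k$ has at most $D(k+1)^d$ nonzero entries and Euclidean norm at most $(1-\delta)^k$. Hence
\[
\|(I-K')^{-1}\|_1\le\chi_0:=\sum_{k\ge0}\sqrt{D(k+1)^d}\,(1-\delta)^k .
\]
Also $\|(I-K)^{-1}K''\|_1\le(D/n)\one^\top(I-K)^{-1}\one\le D/\delta$. The identity
\[
(I-K)^{-1}=\big(I+(I-K)^{-1}K''\big)(I-K')^{-1}
\]
gives $\chi(H)\le(1+D/\delta)\chi_0$.
\end{proof}

\begin{corollary}\label{cor:links}
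In the setting of Corollary~\ref{cor:spatial}, form a second system by multiplying all transmission rates by $1+\delta$ and adding undirected opinion links of any number and weight. Keep $s(0)$ and $x(0)$, and suppose that Assumption~\ref{A1} still holds. Its final size $Z'$ satisfies $Z\le c_2Z'$, where $c_2$ depends only on $\delta,R,b,D,d,\Lambda$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general}.1 to the second system with $r=1+\delta/2$. Its capacities are at least those of the first system, by Lemma~\ref{lem:cap}.4. So $Z'\ge\Lambda^{-1}(1-1/r)C_*(r/(1+\delta))$, where $C_*$ refers to the first system. Since $r/(1+\delta)<1$ and $Z_0\le Z'$, the upper bound of Corollary~\ref{cor:spatial} finishes the proof.
\end{proof}

Thus, on these contact networks, no amount of reciprocal communication is worth more than a fixed small cut in transmission together with a constant factor.

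The margin $\delta$ is unnecessary when the epidemic is sustained by identifiable hot spots. In that case both bounds involve the same capacity, which is found by solving one linear system.

\begin{theorem}\label{thm:hot}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose that a nonempty set $H$ and numbers $R_->1$ and $r\in[0,1/R]$ satisfy
\[
K_{jj}\ge R_-\quad(j\in H),\qquad \sum_iK_{ij}\le r\quad(j\notin H).
\]
Put $c=2bR(R-1)/(1-r)$ and $\Gamma=2R(R-1)\big(\sqrt c+\sqrt{1+c}\big)^2$. Then, for all initial opinions,
\begin{equation}\label{eq:law}
\frac1\Lambda\Big(1-\frac1{R_-}\Big)C(H)\ \le\ Z\ \le\ \Gamma\,C(H)+\frac{4R^2}{R-1}Z_0 .
\end{equation}
\end{theorem}

\begin{proof}
A diagonal entry of a nonnegative matrix is at most its spectral radius. So \eqref{eq:stop} gives $\Lambda[Mz(\infty)]_i\ge1-1/R_-$ on $H$, and Lemma~\ref{lem:cap}.2 gives the lower bound.

Let $\varepsilon=R-1$. Summing \eqref{eq:bal} over all communities gives
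\begin{equation}\label{eq:sum}
\sum_{i\in H}\int_0^\infty\min\{q_i,2\varepsilon\}\dot y_i\,dt+(1-r)|\bar y_U|\le Z_0+\varepsilon|\bar y_H| .
\end{equation}
By \eqref{eq:xb}, $x_i(t)\le x_i(0)+(K_{ii}-1)_+\bar y_i+\sum_{j\ne i}K_{ij}\bar y_j$. Summing over $i$, and bounding $|\bar y_U|$ by \eqref{eq:sum}, we get
\begin{equation}\label{eq:P}
P\le Z_0+\varepsilon|\bar y_H|+r|\bar y_U|\le\frac{Z_0+\varepsilon Z}{1-r}.
\end{equation}
Insert Lemma~\ref{lem:key} with $\ell=2\varepsilon$ into \eqref{eq:sum} and divide by $\varepsilon$:
\begin{equation}\label{eq:mid}
|\bar y_H|+\frac{1-r}\varepsilon|\bar y_U|\le\Big(2+\frac1\varepsilon\Big)Z_0+2\varepsilon\Big(1+\frac1\tau\Big)C(H)+2\tau bP .
\end{equation}
By \eqref{eq:zb}, $Z\le Z_0+R|\bar y_H|+r|\bar y_U|$. The condition $r\le1/R$ gives $r\le1\le R(1-r)/\varepsilon$. Hence $Z-Z_0$ is at most $R$ times the left side of \eqref{eq:mid}. With \eqref{eq:P}, this yields
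\[
(1-c\tau)Z\le\Big(1+2R+\frac{R+c\tau}{\varepsilon}\Big)Z_0+2R\varepsilon\Big(1+\frac1\tau\Big)C(H).
\]
Take $\tau=\sqrt{1+1/c}-1$. Then $c\tau\le1/2$ and $(1+1/\tau)/(1-c\tau)=(\sqrt c+\sqrt{1+c})^2$. After division by $1-c\tau$, the coefficient of $Z_0$ is at most $(4R^2-1)/\varepsilon$.
\end{proof}

Near threshold, the classical SIR model has herd immunity level about $R-1$ and final size about $2(R-1)$ per unit of population. Theorem~\ref{thm:hot} recovers both numbers, with the population replaced by the capacity. Indeed, let $R\downarrow1$, $(R_--1)/(R-1)\to1$, and $\Lambda\to1$, with $b$ and $r<1$ fixed. This describes nearly identical hot spots that export few infections. If $Z_0/((R-1)^2C(H))\to0$, then
\begin{equation}\label{eq:two}
1\le\liminf\frac{Z}{(R-1)C(H)}\le\limsup\frac{Z}{(R-1)C(H)}\le2 ,
\end{equation}
however $n$, $\bar L$, $\kappa$, and $o(0)$ vary along the way.

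\begin{remark}
The lower bound in \eqref{eq:law} does not use $r$. For any $r<1$ we have $\chi(H)\le1/(1-r)$, so Theorem~\ref{thm:general}.2 gives an upper bound of the same form. The condition $r\le1/R$ only serves to obtain the constant $\Gamma$. Theorem~\ref{thm:hot} requires transmission within the hot spots, whereas Theorem~\ref{thm:general} and its corollaries also cover the contact networks without self-loops of \cite{she}.
\end{remark}

\subsection{Sharpness and Directed Opinion Networks}\label{sec:sharp}

We now drop Assumption~\ref{A2}. Formula \eqref{eq:v}, the properties of $v$ and $q$, and the limits of $x$ and $o$ in Lemma~\ref{lem:stop} use neither symmetry nor $x\gg\zero$. Consider the \emph{benchmark} of identical communities that interact only through opinions:
\[
\beta_{kk}(o)=R(1-\theta o),\quad\beta_{kj}=0\ \ (j\ne k),\quad\gamma_k(o)=1+(\kappa-\theta)o,\quad\theta=\min\{1,\kappa\}.
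\]
We take $o(0)=\zero$ and seeds $x(0)=z(0)\in[0,1)^n$. The rates satisfy the conditions of Theorem~\ref{thm:hot} with $H=[n]$, $\Lambda=1$, $R_-=b=R$, and $r=0$. Since $M\one=(1+\kappa)\one$, the capacity is $C=n/(1+\kappa)$ for every opinion network.

Write $\varepsilon=R-1$ and $\zeta=z(\infty)$. Here $o=v$, so the growth rate $\alpha_k=s_k\beta_{kk}(o_k)-\gamma_k(o_k)$ is nonincreasing in time, and $\dot x_k=\alpha_kx_k$.

\begin{lemma}\label{lem:bench}
In the benchmark, the following hold for each $k$.
\begin{enumerate}
\item If $x_k(0)>0$ or $q_k(\infty)>\varepsilon$, then $\alpha_k(\infty)<0$. At any seed vector with $\alpha_k(\infty)<0$, the value $\zeta_k$ is a continuous function of the seeds.
\item We have $\zeta_k\le2\varepsilon+2\sqrt{x_k(0)}$.
\item Suppose that $x_k(0)>0$ and $q_k(t)\le a+a'z_k(t)$ for all $t$, where $a\ge0$ and $a'\ge1$. Then $\zeta_k\ge(1-1/R-a)/a'$. If moreover $\varepsilon\downarrow0$ with $a=O(\varepsilon)$, $a'$ fixed, and $x_k(0)\le\varepsilon^4$, then $\zeta_k\ge2(\varepsilon-a)/a'-O(\varepsilon^2)$.
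\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=s_k(1-\theta o_k)/\gamma_k(o_k)$, which is positive at finite times. Then $\alpha_k=\gamma_k(o_k)(RF-1)$ and $1-q_k\le F\le1/(1+q_k)$.

1) If $q_k(\infty)>\varepsilon$, then $RF(\infty)<1$. If $x_k(0)>0$ and $\alpha_k(\infty)\ge0$, then $x_k$ is nondecreasing, which contradicts $x_k\to0$. Now let $\alpha_k(\infty)=-2\lambda<0$, and take $T$ with $\alpha_k(T)<-\lambda$. For all nearby seeds, $\alpha_k(t)<-\lambda$ for $t\ge T$, so $0\le\zeta_k-z_k(T)\le Rx_k(T)/\lambda$. The state at time $T$ is continuous in the seeds, and $x_k(T)$ is arbitrarily small for large $T$. This proves continuity.

2) Since $\dot z_k/F=R\gamma_k(o_k)x_k=R(\dot z_k-\dot x_k)$,
\begin{equation}\label{eq:id}
\int_0^\infty\frac{\dot z_k}{F}\,dt=R\zeta_k .
\end{equation}
Using $1/F\ge1+z_k$ gives $\zeta_k(\zeta_k-2\varepsilon)\le2x_k(0)+x_k(0)^2\le4x_k(0)$, which implies the claim.

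3) The first bound follows from $1-q_k(\infty)\le F(\infty)<1/R$. For the second, statement 2) gives $q_k=O(\varepsilon)$, so $1/F\le1+a+a'z_k+O(\varepsilon^2)$. Then \eqref{eq:id} gives $R\le1+a+a'\zeta_k/2+O(\varepsilon^2)$.
\end{proof}

Let $Z^-$ and $Z^+$ be the lower and upper limits of $Z$ as $x(0)\to\zero$ with $x(0)\gg\zero$. They can differ, because the relative sizes of the seeds set the order of the local outbreaks.

\begin{theorem}\label{thm:sharp}
The benchmark has the following properties.
\begin{enumerate}
\item For every opinion network and every $\kappa$, $\;\liminf_{R\downarrow1}Z^+/(\varepsilon C)\ge2$. For the complete graph with unit weights and every $R>1$,
\[
\frac{Z^-}{\varepsilon C}\le\frac{1+\kappa}{n}\Big(\frac{n+1}\kappa+2\Big),
\]
and the right side tends to $1$ as $\kappa\to\infty$ and $n/\kappa\to\infty$.
\item An opinion network satisfies $\limsup_{R\downarrow1}Z^+/(\varepsilon C)\le2$ for every $\kappa>0$ if and only if it is undirected.
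\item Fix $R>1$ and $\kappa>0$. For the directed cycle with weights $\bar a_{k,k+1}=\kappa$ (indices modulo $n$) and all large $n$,
\[
Z^+\ge\tfrac13(1-1/R)(1+\kappa)\,C,\qquad Z^-\le\Gamma C,
\]
where $\Gamma$ depends only on $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two seeding patterns.

\emph{Equal seeds.} By uniqueness of solutions and $\bar L\one=\zero$, all communities follow the same trajectory as they would with $\bar L=0$. In particular $q_k\le(1+\kappa)z_k$. Lemma~\ref{lem:bench}.3 gives the first claim in 1). Theorem~\ref{thm:hot}, applied with $\bar L=0$, gives the bound on $Z^-$ in 3).

\emph{Staggered seeds.} Fix a labeling of the communities and a small $\omega>0$. Let run $k$ be the solution in which only communities $1,\dots,k$ are seeded, and let $\zeta^{(k)}$ be its final state. Unseeded communities have $z_j\equiv0$. Choose the seeds one at a time. By Lemma~\ref{lem:bench}.1, we can take $x_k(0)\in(0,\omega]$ so small that
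\[
\sum_{j<k}\big|\zeta_j^{(k)}-\zeta_j^{(k-1)}\big|\le\omega ,
\]
and also $\zeta_k^{(k)}\le\omega$ if $q_k(\infty)>\varepsilon$ in run $k-1$. Run $n$ has $x(0)\gg\zero$ and
\begin{equation}\label{eq:stag}
Z\ge\sum_k\zeta_k^{(k)}-n\omega .
\end{equation}
In run $k$, the inequality $q\le Mz$ gives
\begin{equation}\label{eq:qk}
q_k(t)\le\kappa\sum_{j<k}W_{kj}\zeta_j^{(k)}+(1+\kappa W_{kk})z_k(t).
\end{equation}

For the complete graph, $W=(I+\one\one^\top)/(n+1)$. If $|\zeta^{(k-1)}|>\varepsilon(n+1)/\kappa$, then $q_k(\infty)>\varepsilon$ in run $k-1$, and the next seed adds at most $2\omega$ to the total. Otherwise it adds at most $\omega+2\varepsilon+2\sqrt\omega$, by Lemma~\ref{lem:bench}.2. Therefore
\[
Z\le\varepsilon(n+1)/\kappa+2\varepsilon+2\sqrt\omega+2n\omega .
\]
Letting $\omega\to0$ completes 1).

In 2), sufficiency follows from Theorem~\ref{thm:hot}. For necessity, take $\omega\le\varepsilon^4$, so that $\zeta_j^{(k)}\le2\varepsilon+2\varepsilon^2$. Then \eqref{eq:stag}, \eqref{eq:qk}, and Lemma~\ref{lem:bench}.3 give
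\begin{equation}\label{eq:expand}
\liminf_{R\downarrow1}\frac{Z^+}{\varepsilon}\ge2\sum_k\frac{1-2\kappa\sum_{j<k}W_{kj}}{1+\kappa W_{kk}}=2n-2\kappa\Delta+O(\kappa^2)
\end{equation}
as $\kappa\to0$, where $\Delta=\sum_kW_{kk}+2\sum_k\sum_{j<k}W_{kj}$. The entries of $W$ sum to $n$. So the values of $\Delta$ for a labeling and for its reverse sum to $2n$. If $\bar L$ is not symmetric, then $W_{ij}\ne W_{ji}$ for some pair. Giving this pair consecutive labels and exchanging them changes $\Delta$. Hence $\Delta<n$ for some labeling. Since $2C=2n-2\kappa n+O(\kappa^2)$, the right side of \eqref{eq:expand} exceeds $2C$ for small $\kappa$.

For 3), let $\Pi$ be the cyclic shift, $\Pi_{k,k+1}=1$, and let $p=\kappa/(1+\kappa)$. Then $W=(1-p)\sum_{m\ge0}p^m\Pi^m$. Thus $\sum_{j<k}W_{kj}\le p^{n-k+1}$, and $\kappa W_{kk}=p/(1-p^n)\le1$ for large $n$. By \eqref{eq:qk} and $\zeta_j^{(k)}\le1$, Lemma~\ref{lem:bench}.3 applies with $a=\kappa p^{n-k+1}$ and $a'=2$. Since $\sum_{m\ge1}p^m=\kappa$, \eqref{eq:stag} gives $Z^+\ge\frac12\big((1-1/R)n-\kappa^2\big)$. For large $n$, this is at least $\frac13(1-1/R)n$, and $n=(1+\kappa)C$.
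\end{proof}

By statement 1), both constants in \eqref{eq:two} are approached in one and the same system by changing only the seeds. Hence no estimate that ignores the seeds can improve on the factor two. By statement 3), this uncertainty grows to order $\kappa$ on a directed cycle, although the cycle is strongly connected and weight-balanced. The reason is that each community can be listening to communities that the epidemic has not yet reached.

\begin{remark}
For $\kappa\ge1$, the examples do not depend on the absence of contacts between communities. The benchmark is the limit, as $\xi\downarrow0$, of the rates \eqref{eq:affine} with $\beta_{ii}=R$, $\beta_{ij}=\xi$ for $i\ne j$, $\beta_{\min}=\xi^2$, $\gamma_{\min}=1$, and $\gamma_i=\kappa$. For fixed seeds $x(0)\gg\zero$, the final size converges as well. Indeed, for large $T$ and small $\xi$, the column sums of $\tilde SB(o)-G(o)$ at time $T$ are below a fixed negative number, and they do not increase afterwards. The proof of Lemma~\ref{lem:bench}.1 then applies to $|x|$.
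\end{remark}

\subsection{Control Through Opinions}

We return to undirected opinion networks and add a campaign $u(t)\ge\zero$ to \eqref{eq:op}:
\[
\dot o=z+u-Qo .
\]
Opinions may now exceed $1$, and we let the rates stay constant for $o_i\ge1$. A campaign is \emph{admissible} if it is bounded and piecewise continuous, has a limit $u(\infty)$, and gives $x(t)\gg\zero$ for $t>0$. It may be designed with full knowledge of the model and the initial state. For $g>0$, its cost is
\[
J(u)=Z+|u(\infty)|/g .
\]
Thus $1/g$ is the price of sustained effort, and temporary effort is free.

\begin{theorem}\label{thm:control}
Assume the hypotheses of Theorem~\ref{thm:hot} and $\kappa\ge2(R-1)$. Let $C_g$ be the capacity of $H$ with $\kappa$ replaced by $(1+g)\kappa$. Every admissible campaign has
\[
J(u)\ge\Lambda^{-1}(1-1/R_-)\,C_g ,
\]
and the local feedback $u_i=gz_i$ has
\[
J\le2\Gamma C_g+\frac{8R^2}{R-1}Z_0 .
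\]
\end{theorem}

\begin{proof}
For an admissible campaign, $o(\infty)=W(z(\infty)+u(\infty))$, and the proof of Lemma~\ref{lem:stop} gives $R_o(\infty)\le1$. The lower inequality in \eqref{eq:resp} remains valid for $o>1$. As in Theorem~\ref{thm:hot}, we get
\[
[Mz(\infty)+\kappa Wu(\infty)]_i\ge\Lambda^{-1}(1-1/R_-),\qquad i\in H.
\]
Let $\mu$ be the vector of Lemma~\ref{lem:cap} for the gain $(1+g)\kappa$. From $\mu+(1+g)\kappa W\mu\le\one$ we get $M\mu\le\one$ and $\kappa W\mu\le\one/g$. Multiplying the last display by $\mu_i$ and summing proves the lower bound.

Under the feedback, $o=e^{-Qt}o(0)+\hat v$ with $\hat v=(1+g)v$. Define $q$ and $\eta$ with $\hat v$ in place of $v$. Lemma~\ref{lem:key} then holds with $C_g$, and the proofs of $Y\le y$, \eqref{eq:zb}, and \eqref{eq:xb} are unchanged. Inequality \eqref{eq:ydot} holds while $\hat v_i\le1$. When $\hat v_i>1$, we have $\dot y_i\le[K\dot Y]_i/(1+\kappa)$ instead. Since $\kappa\ge2(R-1)$, in both cases
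\[
\big(1+\min\{q_i,2(R-1)\}\big)\dot y_i\le[K\dot Y]_i .
\]
This gives \eqref{eq:sum}, so the upper bound in \eqref{eq:law} holds with $C_g$. Finally, $J=2Z$ for this feedback.
\end{proof}

Every campaign also has $J\ge Z_0$. Hence the feedback is optimal up to a factor that depends only on $R,R_-,r,b,\Lambda$, for every price of effort. In the regime of \eqref{eq:two}, with $C_g$ in place of $C(H)$, the factor is asymptotically at most four. The feedback needs neither of the two networks, nor the location of the hot spots.

\section{Examples}

The following numbers come from the formulas above and involve no simulation. Take $n=10^4$ communities with $|H|=10$ hot spots, and let $\kappa=100$, $\Lambda=1$, $R_-=1.04$, $R=1.05$, $r=0.5$, and $b=0.1$. Then $c=0.021$. For sufficiently small $Z_0$, Theorem~\ref{thm:hot} gives
\[
0.038\,C(H)\le Z\le0.141\,C(H).
\]
Without opinion links, $C(H)=10/101$, so $Z\le0.014$. On the complete opinion graph with unit weights,
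\[
C(H)=\frac{|H|}{1+\kappa(|H|+1)/(n+1)}>9 ,
\]
so $Z\ge0.34$. Communication multiplies the epidemic by more than $24$, because the unaffected majority reassures the hot spots. As $n\to\infty$ with $|H|$ fixed, the ratio of the two capacities tends to $1+\kappa$, which is the largest ratio that \eqref{eq:range} allows.

The number of links alone does not predict this effect. Suppose that the hot spots are linked to each other and to one further hub, with arbitrarily large weights. Let a single unit link join the hub to the rest of the network, and let the hot spots have no other links. Taking $f$ in \eqref{eq:dirichlet} to be the indicator of $H$ and the hub gives $C(H)\le(|H|+2)/\kappa=0.12$. Hence $Z\le0.017$, however dense the rest of the opinion network is.

\section{Conclusion}

For undirected opinion networks, we have bounded the final size of the epidemic-opinion model from both sides by capacities. For hot spots in a subcritical background, one capacity determines the final size up to constants and the seed term, and the same estimate yields a local control with a performance guarantee. For spatial contact networks, the bounds match up to a margin in the reproduction number. Two cases remain open. On contact networks where subcritical regions strongly amplify imported cases, the two bounds of Theorem~\ref{thm:general} need not match. On directed opinion networks, Theorem~\ref{thm:sharp} shows that any estimate that is uniform in the gain must also take the seeds into account.

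\end{document}
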